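# Random-Subspace Frank–Wolfe over Arbitrary Convex Bodies: An Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-subspace Frank–Wolfe (RSFW) minimizes the linear model over a random $d$-dimensional section of a feasible set in $\mathbb R^n$. Its existing guarantees require a smooth, strongly convex set, and the method can stall near corners. We remove both requirements and determine the resulting oracle complexity. For every convex body with $B(0,r)\subset C\subset B(0,R)$, a variant with one memory vector and one section call per iteration reaches relative accuracy $\varepsilon$ in $O\big(\frac nd\,\kappa^2/\varepsilon^2\big)$ iterations, where $\kappa=R/r$. For $\kappa/\varepsilon\le\sqrt{n/d}$, we prove a lower bound for all randomized algorithms with adaptively chosen sections. It matches up to a universal constant when $d\ge\log(\kappa/\varepsilon)$, and up to that logarithm otherwise. Randomness is essential, since deterministic algorithms need $\Omega(n)$ calls even when $d=n/4$. On cubes, $\ell_p$ balls with $p\ge2$, and spectral-norm balls, the same method needs $\widetilde O((n/d)^2/\varepsilon^2)$ calls. The upper bounds rest on an exact identity: the direction to the minimizer over a random section is, up to scale, an unbiased estimate of a normalized Lagrange multiplier of a section with one dimension less.

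## 1 Introduction

We study the problem
$$
\min_{x\in C}f(x),\qquad C\subset\mathbb R^n, \tag{1}
$$
where $f$ is convex and $C$ is a convex body with a known interior point. The boundary of $C$ may have both corners and flat faces.

**Section oracles and the corner problem.** Each Frank–Wolfe (FW) iteration [2] calls a linear minimization oracle (LMO) over $C$, and this call can dominate the running time. Poirion, Pokutta and Takeda [1] proposed to use a *section oracle* instead, that is, an exact LMO over a $d$-dimensional affine slice of $C$. Their method, RSFW, draws a uniformly random slice through the current iterate. They prove convergence when $C$ is strongly convex with a smooth boundary. They also show numerically that RSFW stalls on a simplex, and explain why their analysis does not reach $\ell_p$ balls with $p>2$. Polytopes, nuclear-norm balls and spectral-norm balls are excluded as well. This leaves open whether cheap sections can replace the LMO on a general convex body, and how many are needed.

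**Anchored random-subspace Frank–Wolfe.** We keep the oracle and the FW update, and change only the position of the section. It passes through a point near the origin, and one of its $d$ directions is a running sum of unit vectors read off from earlier oracle answers. The other $d-1$ directions are uniformly random.

**Relation to prior work.** General convex bodies can be handled with membership queries, using $\widetilde O(n\kappa^2/\varepsilon^2)$ of them [4], or $\widetilde O(n^2)$ at high accuracy [5]. Recent lower bounds for membership and function-value queries have these orders [6, 7, 8]. Such methods estimate normals one scalar at a time, so they give no way to save calls by raising $d$. Likewise, lower bounds for scalar answers do not determine the power of an oracle that solves a whole $d$-dimensional convex program. Appendix A gives further comparisons and credits the ideas we borrow.

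**Geometric challenge and insight.** The analysis in [1] shows that a random section retains a fixed fraction of the FW gap. At a corner this is false, because the descent directions can fill an exponentially small cone. Our observation is that a section is informative even when it gives no descent. The position of its minimizer correlates with a Lagrange multiplier that the oracle never returns. This multiplier defines a cut, and accumulating the cuts turns later sections toward the optimum.

**Contributions.**

(1) **Multiplier identity.** We prove an exact relation between primal solutions on random $d$-dimensional sections and dual solutions on random $(d-1)$-dimensional sections. It needs no regularity (Proposition 1).

(2) **Convergence on every convex body.** Anchored RSFW needs $O(\frac nd\kappa^2/\varepsilon^2)$ section calls (Theorem 1). On several standard domains the bound decreases quadratically in $d$ (Corollary 1).

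(3) **Optimality.** For $\kappa/\varepsilon\le\sqrt{n/d}$, no algorithm can improve the joint dependence on $n,d,\kappa,\varepsilon$ by more than a factor $O(1+\log(\kappa/\varepsilon)/d)$ (Theorem 2).

(4) **Necessity of randomness.** For constant $\kappa$ and $\varepsilon$, deterministic algorithms need about $n/2-d$ calls (Theorem 3), whereas $O(n/d)$ random sections suffice.

**Notation.** Unmarked norms are Euclidean, and $B(x,r)$ is a closed ball. The orthogonal projector onto $U$ is $\Pi_U$. We set $\operatorname{unit}(z)=z/\|z\|$, with $\operatorname{unit}(0)=0$ and $\operatorname{sgn}(0)=0$. The gauge of $C$ is $\|\cdot\|_C$, and its polar is $C^\circ=\{\gamma:\langle\gamma,z\rangle\le1\ \forall z\in C\}$. A *Haar* subspace is a uniformly distributed one.

## 2 Problem setup and algorithm

**Assumption 1 (Feasible set $C$).** $C$ is compact and convex, and $B(0,r)\subset C\subset B(0,R)$ with $r>0$. We write $\kappa=R/r$ and $D=\operatorname{diam}C$.

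**Assumption 2 (Objective $f$).** $f$ is convex and has an $L$-Lipschitz gradient on $C$, with $L\ge0$. The number $H>0$ satisfies $\langle\nabla f(x),y-z\rangle\le H$ for all $x,y,z\in C$.

Any positive $H\ge D\max_C\|\nabla f\|$ is admissible. Let $x^*$ be a solution of (1) and $f^*=f(x^*)$. By convexity, $f-f^*\le H$ on $C$. We say that $x\in C$ has *relative accuracy $\varepsilon$* if $f(x)-f^*\le\varepsilon H$.

Fix $2\le d\le n$. A query to the section oracle is a pair $(A,g)$, where $A$ is an affine subspace of dimension at most $d$ and $g\in\mathbb R^n$. The oracle returns a minimizer of $\langle g,\cdot\rangle$ over $C\cap A$, or reports that this set is empty. Ties are broken by an arbitrary measurable rule.

> **Algorithm 1. Anchored RSFW**
>
> **Require:** $x_0\in C$, dimension $d$, radius $r$. Set $w_0=0$ and $\rho_k=r/(2\sqrt{k+1})$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Let $W_k$ be a line through $0$ containing $w_k$. Independently draw a Haar $(d-1)$-dimensional subspace $U_k\subset W_k^\perp$ and a uniform point $a_k\in B(0,\rho_k)$.
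> 2. With $g_k=\nabla f(x_k)$, compute $s_k\in\arg\min\{\langle g_k,s\rangle: s\in C\cap(a_k+W_k+U_k)\}$.
> 3. Set $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.
> 4. Set $v_k=\operatorname{unit}(\Pi_{U_k}(s_k-a_k))$ and $w_{k+1}=w_k+v_k$.

The stepsize $\alpha_k\in[0,1]$ is given by exact line search or by the short-step rule
$$
\alpha_k\in\arg\min_{\alpha\in[0,1]}\Big\{\alpha\langle g_k,s_k-x_k\rangle+\tfrac L2\alpha^2\|s_k-x_k\|^2\Big\}.
$$
In both cases the iterates are feasible and $f(x_k)$ is nonincreasing. The method does not use $R$, $H$ or the target accuracy. The small random shift $a_k$ serves only to put the section in general position.

Since $v_k\perp w_k$ and $\|v_k\|\le1$, every run satisfies
$$
\|w_k\|\le\sqrt k. \tag{2}
$$

## 3 A random-subspace multiplier identity

This section describes what one oracle answer reveals. Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed and convex with bounded sublevel sets. In Algorithm 1, $F$ equals $\langle g_k,\cdot\rangle$ on $C$ and $+\infty$ elsewhere.

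Fix a line $W$ through $0$. Let $U\subset W^\perp$ be Haar of dimension $d-1$. Let $a$ be an independent random point of $\operatorname{int}\operatorname{dom}F$ that has a density. Let $s=s(a,U)$ minimize $F$ over $a+W+U$, and put
$$
v=\operatorname{unit}(\Pi_U(s-a)).
$$

For the analysis only, we delete one random direction. Draw a uniform unit vector $u\in U$ and define
$$
U'=U\cap u^\perp,\qquad \psi(z)=\inf_{y\in z+W+U'}F(y).
$$
The function $\psi$ is convex and finite on $\operatorname{dom}F$. Since $a$ has a density and is independent of $U'$, the gradient $\gamma=\nabla\psi(a)$ exists almost surely. It is the Lagrange multiplier of the smaller section. Because $\psi$ is constant along $W+U'$ and $F\ge\psi$,
$$
\gamma\perp W+U',\qquad F(y)\ge\psi(a)+\langle\gamma,y-a\rangle\ \ \forall y,\qquad F(s)\le\psi(a). \tag{3}
$$

Let $\mu_j$ be the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^j$, and set $\beta=\mu_{n-d+1}/\mu_{d-1}$.

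**Proposition 1 (Multiplier identity).** There is a random vector $\omega=\omega(a,U')$ with $\|\omega\|\le1$, equal to $\gamma/\|\gamma\|$ whenever $\gamma\ne0$, such that
$$
\mathbb E[v]=-\beta\,\mathbb E[\omega].
$$
Moreover, $\beta\ge\sqrt{d/(\pi n)}$.

By (3), the cut defined by $\omega$ separates $a$ from a better point $y$ with margin at least $(\psi(a)-F(y))/\|\gamma\|$. We therefore need to bound $\|\gamma\|$. Let $V\subset\mathbb R^n$ be Haar of dimension $d-2$, let $\xi\sim N(0,I_n)$, and define
$$
\kappa_d=R\;\mathbb E\max\{\|z\|:z\in C^\circ\cap V^\perp\},\qquad \ell(C)=\mathbb E\|\xi\|_C .
$$
The maximum is the reciprocal of the inradius of $\Pi_{V^\perp}C$ about the origin. Thus $\kappa_d$ is a condition number for a random shadow of $C$.

**Proposition 2 (Size of the multiplier).** Under Assumptions 1–2, let $F$ equal $\langle\nabla f(x),\cdot\rangle$ on $C$ and $+\infty$ elsewhere, where $x\in C$. If $\|a\|\le r/2$ almost surely, then
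$$
\mathbb E\|\gamma\|\le 2H\kappa_d/R .
$$
Furthermore, $1\le\kappa_d\le\min\{\kappa,\ c_0R\,\ell(C)/\sqrt d\}$ for a universal constant $c_0$.

## 4 Convergence guarantees

### 4.1 Arbitrary convex bodies

**Theorem 1 (Convergence without curvature or boundary regularity).** Under Assumptions 1–2, Algorithm 1 satisfies, for all $k\ge1$,
$$
\mathbb E[f(x_k)-f^*]\le 44\,H\kappa_d\sqrt{\frac{n}{dk}}+14\sqrt{\frac{\kappa_dHLD^2}{k}} .
$$
In particular, if $H$ is chosen with $H\ge LD^2$, then
$$
O\Big(\frac nd\cdot\frac{\kappa^2}{\varepsilon^2}\Big)
$$
section calls give relative accuracy $\varepsilon$ with probability at least $2/3$.

### 4.2 A quadratic gain in the section dimension

Inserting the second bound on $\kappa_d$ from Proposition 2 gives the following.

**Corollary 1 (Gaussian-mean bound).** If $H\ge LD^2$, then $O\big(nR^2\ell(C)^2/(d^2\varepsilon^2)\big)$ section calls also suffice.

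Standard estimates of Gaussian norms give these examples.

| Feasible set | $R^2\ell(C)^2$ | Section calls |
|---|---|---|
| $\ell_p$ ball, $2\le p<\infty$ | $O(pn)$ | $O\big(p\,(n/d)^2/\varepsilon^2\big)$ |
| Cube | $O(n\log n)$ | $O\big((n/d)^2\log n/\varepsilon^2\big)$ |
| Spectral-norm ball of $\sqrt n\times\sqrt n$ matrices | $O(n)$ | $O\big((n/d)^2/\varepsilon^2\big)$ |
| Polytope with $m$ facets | $O(\kappa^2\log m)$ | $O\big(n\kappa^2\log m/(d^2\varepsilon^2)\big)$ |

### 4.3 Nonsmooth extensions

**Remark 1 (Lipschitz objectives).** Let $f$ be convex and $G$-Lipschitz on $\mathbb R^n$, and take $H=GD$. Its Moreau envelope with parameter $\varepsilon D/G$ is $G$-Lipschitz, lies within $\varepsilon H/2$ of $f$, and has $LD^2=H/\varepsilon$. Running Algorithm 1 on the envelope takes $O(\frac nd\kappa^2\varepsilon^{-2}+\kappa\varepsilon^{-3})$ section calls. The first term dominates throughout the range of Theorem 2 below.

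The identity also reduces unconstrained nonsmooth minimization to $d$-dimensional problems, without subgradients or stepsizes.

**Corollary 2 (Exact subspace minimization).** Let $F:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, with bounded sublevel sets and a minimizer $x^*$. Run steps 1 and 4 of Algorithm 1 with any $r>0$, taking $s_k$ to minimize $F$ over $a_k+W_k+U_k$. Then, for all $k\ge1$,
$$
\mathbb E\Big[\min_{j<k}F(s_j)\Big]-F(x^*)\le\frac{G\big(3\|x^*\|\sqrt{n/d}+r\big)}{\sqrt k}.
$$

## 5 Lower bounds for section oracles

We now allow any measurable algorithm that knows $f,r,R,H$ and accesses $C$ only through the section oracle. It may choose the subspaces $A$ and the vectors $g$ adaptively, use unlimited computation, and output any point. It *succeeds* if its output lies in $C$ and has relative accuracy $\varepsilon$. An instance consists of $C$, $f$, these parameters, and a valid oracle.

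**Theorem 2 (Randomized lower bound).** There is a universal constant $c>0$ with the following property. Let $\kappa\ge8$, $0<\varepsilon\le1/16$ and $\kappa/\varepsilon\le\sqrt{n/d}$. Suppose a randomized algorithm makes at most $N$ queries and succeeds with probability at least $2/3$ on every instance with linear $f$ and $R/r=\kappa$. Then
$$
N\ge c\,\frac{n}{d+\log(\kappa/\varepsilon)}\cdot\frac{\kappa^2}{\varepsilon^2}.
$$

In this range, and for $d\ge\log(\kappa/\varepsilon)$, Theorems 1 and 2 show that the minimax number of section calls is
$$
\Theta\Big(\frac nd\cdot\frac{\kappa^2}{\varepsilon^2}\Big).
$$
In particular, the FW complexity $O(1/\varepsilon)$ cannot be recovered on general bodies at the price of a factor $n/d$. Some restriction on the range is to be expected, since at high accuracy $\widetilde O(n^2)$ membership queries suffice [5].

**Theorem 3 (Deterministic lower bound).** Let $n$ exceed a universal constant, and let $\varepsilon=1/7$. A deterministic algorithm that succeeds on every instance with linear $f$ and $R/r=15$ makes more than $n/2-d-2$ queries on some instance.

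For $d=n/4$, Algorithm 1 solves this class with $O(1)$ calls, while every deterministic method needs $\Omega(n)$.

## 6 Conclusion and limitations

Low-dimensional sections can replace the full LMO on every convex body with a known interior ball. The obstruction at corners disappears once the section is anchored in the interior and one of its directions is learned. For $\kappa/\varepsilon\le\sqrt{n/d}$, the resulting method is optimal among all section-oracle algorithms, up to a logarithm for very small $d$.

**Limitations.** As in [1], the oracle is exact, and we do not analyze errors in the normalization in step 4. Our bounds count oracle calls and not arithmetic operations. On smooth strongly convex sets, the rates of [1] have a better dependence on $k$. The optimal complexity for $\kappa/\varepsilon\gg\sqrt{n/d}$ remains open.

---

**Appendix roadmap.** Appendix A compares techniques with earlier work, and Appendix B states the standard tools. Appendix C proves Propositions 1 and 2. Appendix D derives the convergence results. Appendices E and F prove the two lower bounds.

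## A Additional related work

**Minimization over random subspaces.** Random pursuit [3] uses line searches along random directions and is analyzed for smooth objectives. The guarantees for random embeddings [15] depend on the probability that a subspace meets the set of near-optimal points, which can be exponentially small. The nonsmooth method of [16] takes finite-difference steps and does not use subspace minimizers.

**Memory vectors.** Keeping a sum of past gradients in a search space through a fixed point goes back to Nemirovski and is used in sequential subspace optimization [9]. Richtárik and Mahran [10] sum unit gradients and use the analogue of (2) for smooth unconstrained problems. Comparing linear growth of $\langle w_k,x^*\rangle$ with (2) is the perceptron argument [11]. Our distinction between good and bad iterations resembles that of lazy FW [14]. What is new here is that the summands come from primal section solutions, with no access to the normals of $C$.

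**Sign estimators.** Lemma 1 is standard in one-bit compressed sensing [12] and in comparison-based optimization [13]. Proposition 1 applies it in two ways to the same sign, once in the primal and once in the dual.

**Lower bounds.** We follow [6] in hiding independent Gaussian vectors and tracking the posterior mean of their sum. Answers that preserve a product structure also underlie [7, 8]. The hard function in [6] is a maximum of linear forms. We use the sum of the $d$ largest forms, which hides $d$ times as many vectors at the same $\kappa/\varepsilon$. We then show that an entire section problem is decided by at most $2d$ of them. Degeneracy is removed by Charnes' perturbation [17].

## B Technical preliminaries

We use four known facts.

- **(F1)** The $M^*$ bound [18, Section 9.4]: if $T\subset\mathbb R^n$ is bounded and $V$ is Haar of dimension $j\ge1$, then $\mathbb E\operatorname{diam}(T\cap V^\perp)\le c_1\,\mathbb E\sup_{z\in T}\langle\xi,z\rangle/\sqrt j$, with $c_1$ universal.
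- **(F2)** An $m\times\bar n$ standard Gaussian matrix with $m\le\bar n$ has all its singular values within $\sqrt m+t$ of $\sqrt{\bar n}$, with probability at least $1-2e^{-t^2/2}$ [19, Theorem II.13].
- **(F3)** If $Y\subset\mathbb R^n$ is a subspace of dimension at least $n/2$ and $z$ is a uniform unit vector, then $\mathbb P(\|\Pi_Yz\|<1/2)\le2e^{-c_2n}$, with $c_2>0$ universal [18, Section 5.3].
- **(F4)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic, hence Borel. A bounded semialgebraic function on $(0,1)$ has a limit at $0$. If it takes finitely many values, it is constant near $0$ [20].

**Lemma 1 (Sign average).** Let $u$ be a uniform unit vector in a $j$-dimensional subspace $Y$. For every $z\in\mathbb R^n$,
$$
\mathbb E[u\operatorname{sgn}\langle u,z\rangle]=\mu_j\operatorname{unit}(\Pi_Yz),\qquad \sqrt{2/(\pi j)}\le\mu_j\le1/\sqrt j .
$$

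*Proof.* If $\Pi_Yz=0$, both sides of the identity vanish. Otherwise, reflection symmetry shows that the mean is parallel to $e=\operatorname{unit}(\Pi_Yz)$, and its component along $e$ is $\mathbb E|\langle u,e\rangle|=\mu_j$. The upper bound follows from $\mathbb E\langle u,e\rangle^2=1/j$. For $\xi\sim N(0,I_j)$ we have $\sqrt{2/\pi}=\mathbb E|\xi_1|=\mu_j\mathbb E\|\xi\|\le\mu_j\sqrt j$. ∎

Let $Z$ be a standard Gaussian vector in a Euclidean space. An *adaptive scheme* observes inner products $\langle Z,z_1\rangle,\langle Z,z_2\rangle,\dots$, where each $z_i$ is a measurable function of the earlier observations.

**Lemma 2 (Adaptive Gaussian measurements).** Consider $M$ adaptive schemes, each making at most $Q$ measurements of the same $Z$. Let $V_\sigma$ be the span of the vectors used by scheme $\sigma$. Then
$$
\mathbb E\max_\sigma\|\Pi_{V_\sigma}Z\|^2\le2Q+4\log M .
$$

*Proof.* Fix a scheme. Orthonormalize its vectors as they are chosen, skip those already in the span, and add further ones until there are $Q'=\min\{Q,\dim Z\}$. Given the earlier observations, the component of $Z$ orthogonal to the earlier vectors is standard Gaussian. The $Q'$ observations are therefore independent $N(0,1)$ variables, and $\mathbb E\exp(\|\Pi_{V_\sigma}Z\|^2/4)\le2^{Q/2}$. By Jensen's inequality, the expected maximum is at most $4\log(M2^{Q/2})$. ∎

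## C The multiplier identity

### C.1 Proof of Proposition 1

**Proof idea.** When the deleted direction $u$ is restored, the minimizer moves to the side on which the multiplier predicts a decrease. We average this sign first with $U$ fixed and then with $U'$ fixed.

*Proof.* Put $X=u\operatorname{sgn}\langle u,s-a\rangle$. Given $(a,U)$, the point $s$ is fixed and $u$ is a uniform unit vector of $U$. Lemma 1 gives
$$
\mathbb E[X]=\mu_{d-1}\mathbb E[v]. \tag{4}
$$

The law of $(U',u)$ is invariant under the orthogonal group of $W^\perp$, and this pair is independent of $a$. Hence, given $(a,U')$, the vector $u$ is a uniform unit vector of $(W+U')^\perp$, a space of dimension $n-d+1$. Define
$$
\omega=-\mathbb E[X\mid a,U']/\mu_{n-d+1}. \tag{5}
$$
For every unit vector $e$ we have $\mathbb E[\,|\langle u,e\rangle|\mid a,U']\le\mu_{n-d+1}$, so $\|\omega\|\le1$.

Suppose that $\gamma\ne0$. By (3), $\gamma\in(W+U')^\perp$, so $\langle\gamma,u\rangle\ne0$ almost surely. The function $t\mapsto\psi(a+tu)$ then has a nonzero derivative at $0$. Consequently
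$$
F(s)=\inf_t\psi(a+tu)<\psi(a).
$$
Since $s-a\in W+U'+\mathbb Ru$, (3) yields
$$
0>F(s)-\psi(a)\ge\langle\gamma,s-a\rangle=\langle\gamma,u\rangle\langle u,s-a\rangle .
$$
Thus $X=-u\operatorname{sgn}\langle u,\gamma\rangle$, and Lemma 1 gives $\omega=\gamma/\|\gamma\|$.

Equations (4) and (5) prove the identity. Finally, by Lemma 1,
$$
\beta^2\ge\frac{2(d-1)}{\pi(n-d+1)}\ge\frac d{\pi n}. \qquad ∎
$$

### C.2 Proof of Proposition 2

*Proof.* Let $z\in C$. Since $2a\in C$, the point $y=a+z/2$ lies in $C$. The value $\psi(a)$ is attained at a point of $C$, so (3) and Assumption 2 give
$$
\tfrac12\langle\gamma,z\rangle\le F(y)-\psi(a)\le H .
$$
Hence $\gamma/(2H)\in C^\circ\cap(W+U')^\perp$. The subspace $W+U'$ has the same law as $W+V$, and $(W+V)^\perp\subset V^\perp$. This proves the first claim.

The inclusions $B(0,1/R)\subset C^\circ\subset B(0,1/r)$ give $1\le\kappa_d\le\kappa$. We also have $\ell(C)=\mathbb E\sup_{z\in C^\circ}\langle\xi,z\rangle$ and $0\in C^\circ$. For $d\ge3$, the remaining bound is (F1) with $j=d-2\ge d/3$. For $d=2$, it follows from $\ell(C)\ge\mathbb E\langle\xi,z\rangle_+=\|z\|/\sqrt{2\pi}$ for all $z\in C^\circ$. ∎

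## D From the identity to convergence

At iteration $j$, we apply Section 3 conditionally on the past and denote the resulting objects by $\psi_j,\gamma_j,\omega_j$. Let $\mathcal F_j$ be generated by all draws before iteration $j$, including the auxiliary deleted directions.

### D.1 Proof of Theorem 1

**Proof idea.** If the smaller section contains a good FW atom, the objective decreases, and this can happen only a limited number of times. Otherwise the multiplier separates the anchor from $x^*$, and $\langle w_j,x^*\rangle$ drifts upward. By (2), this drift cannot last long.

*Proof.* Write $h_j=f(x_j)-f^*\le H$ and $\bar H=H+LD^2$. Fix $\varepsilon\in(0,1]$ and define the stopping time
$$
\tau=\min\big(\{j:h_j\le\varepsilon H\}\cup\{k\}\big).
$$
Call iteration $j$ *good* if $\psi_j(a_j)\le\langle g_j,x_j\rangle-h_j/2$, and *bad* otherwise. Let $p_j=\mathbb P(j\text{ is good}\mid\mathcal F_j)$.

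**Step 1: there are few good iterations.** At a good iteration, (3) gives $\langle g_j,x_j-s_j\rangle\ge h_j/2$. Comparing either stepsize rule with $\alpha=h_j/(2\bar H)\le1$, smoothness gives
$$
h_{j+1}\le h_j-h_j^2/(8\bar H).
$$
So $1/h_j$ increases by at least $1/(8\bar H)$ at a good iteration, and it never decreases. Suppose there are $J\ge1$ good iterations before $\tau$. At the start of the last one,
$$
\frac1{\varepsilon H}>\frac1{h_j}\ge\frac1H+\frac{J-1}{8\bar H}\ge\frac J{8\bar H}.
$$
Since $\{j<\tau\}\in\mathcal F_j$, it follows that
$$
\mathbb E\sum_{j<\tau}p_j\le\frac{8\bar H}{\varepsilon H}. \tag{6}
$$

**Step 2: drift of the memory vector.** Let $j<\tau$. At a bad iteration, (3) with $y=x^*$ and the convexity of $f$ give
$$
\langle\gamma_j,a_j-x^*\rangle\ge\psi_j(a_j)-\langle g_j,x^*\rangle>\langle g_j,x_j-x^*\rangle-\frac{h_j}2\ge\frac{h_j}2>\frac{\varepsilon H}2 .
$$
Therefore $\gamma_j\ne0$ and
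$$
-\langle\omega_j,x^*\rangle\ge\frac{\varepsilon H}{2\|\gamma_j\|}-\rho_j .
$$
At a good iteration we use only $-\langle\omega_j,x^*\rangle\ge-R$. By Cauchy–Schwarz and Proposition 2,
$$
\mathbb E\Big[\frac{\mathbf 1_{\rm bad}}{\|\gamma_j\|}\,\Big|\,\mathcal F_j\Big]\ge\frac{(1-p_j)^2R}{2H\kappa_d}.
$$
Now apply Proposition 1, together with $(1-p_j)^2\ge1-2p_j$ and $\varepsilon\le1\le\kappa_d$. On $\{j<\tau\}$ we obtain
$$
\frac1\beta\,\mathbb E[\langle v_j,x^*\rangle\mid\mathcal F_j]\ge\frac{\varepsilon R}{4\kappa_d}-\rho_j-\frac32Rp_j. \tag{7}
$$

**Step 3: summation.** Let $T=\mathbb E\tau$. By (2) and Jensen's inequality, $\mathbb E\langle w_\tau,x^*\rangle\le R\sqrt T$. Also $\sum_{j<\tau}\rho_j\le r\sqrt\tau$, whose mean is at most $R\sqrt T$. Summing (7) over $j<\tau$ and using (6),
$$
\frac{\varepsilon T}{4\kappa_d}\le\Big(\frac1\beta+1\Big)\sqrt T+\frac{12\bar H}{\varepsilon H}.
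$$
Since $1/\beta+1\le2\sqrt{\pi n/d}$, the number $S=\varepsilon\sqrt T$ satisfies
$$
S^2\le8\kappa_d\sqrt{\pi n/d}\;S+48\kappa_d\bar H/H .
$$
Hence
$$
S\le8\kappa_d\sqrt{\pi n/d}+\sqrt{48\kappa_d\bar H/H}\le\Lambda:=22\kappa_d\sqrt{n/d}+7\sqrt{\kappa_dLD^2/H}.
$$

If $h_k>\varepsilon H$, then $\tau=k$ by monotonicity. Therefore
$$
\mathbb P(h_k>\varepsilon H)\le\frac Tk\le\frac{\Lambda^2}{k\varepsilon^2}.
$$
With $1\le\kappa_d\le\kappa$, this proves the second assertion. The first follows from
$$
\mathbb Eh_k\le H\int_0^\infty\min\Big\{1,\frac{\Lambda^2}{k\varepsilon^2}\Big\}\,d\varepsilon=\frac{2H\Lambda}{\sqrt k}. \qquad ∎
$$

### D.2 Proof of Corollary 2

*Proof.* Let $\Delta=\min_{j<k}F(s_j)-F(x^*)$. Each $\psi_j$ is $G$-Lipschitz, so $\|\gamma_j\|\le G$. If $\gamma_j\ne0$, then (3) gives $-\langle\omega_j,x^*\rangle\ge\Delta/G-\rho_j$ for $j<k$. If $\gamma_j=0$, then (3) shows that $s_j$ is optimal, so $\Delta=0$.

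Let $\tau$ be the number of iterations up to and including the first with $\gamma_j=0$, capped at $k$. Then $\{j<\tau\}\in\mathcal F_j$. Whether or not such an iteration occurs,
$$
-\sum_{j<\tau}\langle\omega_j,x^*\rangle\ge\frac{k\Delta}G-r\sqrt k-\|x^*\| .
$$
By Proposition 1 and (2), the left side has mean $\mathbb E\langle w_\tau,x^*\rangle/\beta\le\|x^*\|\sqrt{\pi nk/d}$. Rearranging and using $\sqrt\pi+1\le3$ completes the proof. ∎

## E The randomized lower bound

**Proof idea.** We build $C$ from $m\asymp d\kappa^2/\varepsilon^2$ hidden Gaussian vectors. A successful output must correlate with their sum. A section query can be answered by revealing $O(d^2)$ linear measurements, in a way that keeps the vectors conditionally independent. Under this independence, learning the sum requires on the order of $mn$ measurements.

### E.1 The hard bodies

Set
$$
\bar n=n-1,\qquad q=\big\lfloor(\kappa/(64\varepsilon))^2\big\rfloor,\qquad m=qd,\qquad b=4/\kappa .
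$$
The hypotheses of Theorem 2 imply
$$
q\ge4,\qquad m\le\frac{\bar n}{16},\qquad \bar n\ge512,\qquad \frac1{2\sqrt q}\le b\le\frac12,\qquad 4b\varepsilon\le\frac1{4\sqrt q}. \tag{8}
$$
Let $Z$ be an $m\times\bar n$ standard Gaussian matrix with rows $Z_1,\dots,Z_m$. Write points as $x=(y,t)\in\mathbb R^{\bar n}\times\mathbb R$, and define
$$
\phi(y)=\frac1{\sqrt{d\bar n}}\max_{|J|=d}\sum_{i\in J}\langle Z_i,y\rangle,\qquad K=\{(y,t):\|y\|\le1,\ |t|\le2b\},
$$
$$
C=\{(y,t)\in K:t+\phi(y)\le b\},\qquad f(y,t)=-t .
$$
We take $r=b/2$, $R=2$ and $H=4b$, so that $R/r=\kappa$. Let $\mathcal G$ be the event that all singular values of $Z$ lie in $[\frac12\sqrt{\bar n},\frac32\sqrt{\bar n}]$. By (F2) and (8), $\mathbb P(\mathcal G)\ge1-2e^{-\bar n/32}\ge3/4$.

**Lemma 3 (Success forces correlation).** On $\mathcal G$, Assumptions 1–2 hold, and every point $(\hat y,\hat t)\in C$ of relative accuracy $\varepsilon$ satisfies
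$$
\sum_{i=1}^m\langle Z_i,\hat y\rangle\le-\tfrac14\sqrt{m\bar n}.
$$

*Proof.* On $\mathcal G$ we have $\phi(y)\le\|Zy\|/\sqrt{\bar n}\le\frac32\|y\|$, so $t+\phi(y)\le2\|x\|$. Hence $B(0,b/2)\subset C\subset K\subset B(0,2)$. Assumption 2 holds with $L=0$, because $|t|\le2b$ on $C$.

The least-norm solution $y^\circ$ of $Zy=-\frac12\sqrt{\bar n/m}\,\mathbf 1$ has $\|y^\circ\|\le1$ and $\phi(y^\circ)=-1/(2\sqrt q)$. By (8), the point $(y^\circ,b+1/(2\sqrt q))$ lies in $C$, and $\varepsilon H\le1/(4\sqrt q)$. Thus $\hat t\ge b+1/(4\sqrt q)$, and feasibility gives $\phi(\hat y)\le-1/(4\sqrt q)$.

The mean of the $d$ largest of $m$ numbers is at least the mean of all of them. Therefore
$$
\frac{\sqrt d}{m\sqrt{\bar n}}\sum_i\langle Z_i,\hat y\rangle\le\phi(\hat y)\le-\frac1{4\sqrt q},
$$
which is the claim since $m=qd$. ∎

### E.2 An oracle that exposes few rows

Write $Z_i|_A$ for the restriction of $(y,t)\mapsto\langle Z_i,y\rangle$ to the affine subspace $A$. It is determined by $d+1$ linear measurements of $Z_i$.

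**Lemma 4 (Small certificates with product structure).** For every $Z$ there is a valid section oracle for $C$, and for every query $(A,g)$ an index set $I^*\subset\{1,\dots,m\}$, both Borel in $(Z,A,g)$, such that:

1. $d\le|I^*|\le2d$.
2. The answer is a function of the query, of $I^*$, and of $(Z_i|_A)_{i\in I^*}$.
3. For fixed $I$ and fixed values of $(Z_i|_A)_{i\in I}$, the event $\{I^*=I\}$ is either empty or of the form $\bigcap_{j\notin I}\{Z_j\in S_j\}$.

*Proof.* If $A\cap K=\emptyset$, answer "empty" and put $I^*=\{1,\dots,d\}$. Assume from now on that $A\cap K\ne\emptyset$.

**Step 1: the perturbed problem.** For $\delta\in(0,1)$, set $\lambda_i(x)=\langle Z_i,y\rangle-\delta^i$. For an index set $I$ with $|I|\ge d$, let $\theta_I(x)$ be the $d$-th largest of the numbers $\lambda_i(x)$, $i\in I$. Let $\phi_I(x)$ be the sum of the $d$ largest, divided by $\sqrt{d\bar n}$. Let $x_I(\delta)$ be the lexicographic minimizer over $A\cap K$ of
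$$
\big([t+\phi_I(x)-b]_+,\ \langle g,x\rangle,\ \|x\|^2\big). \tag{9}
$$
It exists by compactness. It is unique because all three components are convex and the last is strictly convex.

A local lexicographic minimizer of (9) is global. Indeed, if $x'$ is lexicographically better than $x$, convexity shows that every point of the segment $(x,x']$ is better as well.

We omit the subscript when $I=\{1,\dots,m\}$ in $x_I$ and $\theta_I$, and define
$$
I(\delta)=\{i:\lambda_i(x(\delta))\ge\theta(x(\delta))\}.
$$
By (F4), $x(\delta)$ has a limit as $\delta\downarrow0$, and $I(\delta)$ is constant for small $\delta$. Call this constant set $I^*$. The oracle returns $\lim_{\delta\downarrow0}x(\delta)$ if the first component of (9), with all rows, vanishes at $x(\delta)$ for all small $\delta$. Otherwise it reports "empty".

**Step 2: validity.** The perturbation only relaxes the constraint $t+\phi(y)\le b$. If $C\cap A\ne\emptyset$, the first component therefore vanishes at $x(\delta)$ for every $\delta$, and $\langle g,x(\delta)\rangle\le\min_{C\cap A}\langle g,\cdot\rangle$. Conversely, whenever the first component vanishes for all small $\delta$, the limit lies in $C\cap A$. So the answer is correct in both cases.

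**Step 3: size.** Clearly $|I^*|\ge d$. Let $J$ be any set of $d+2$ indices. There are coefficients $(c_i)_{i\in J}\ne0$ such that $\sum c_i=0$ and $\sum c_i\langle Z_i,y\rangle$ is constant on $A$, since these are at most $d+1$ homogeneous linear conditions. If the $\lambda_i$, $i\in J$, all agree at some point of $A$, then the nonconstant polynomial $\sum c_i\delta^i$ equals that constant. This happens for only finitely many $\delta$.

For small $\delta$, at most $d+1$ of the $\lambda_i(x(\delta))$ therefore equal $\theta(x(\delta))$, and at most $d-1$ exceed it. This proves property 1.

**Step 4: locality.** For $|I|\ge d$, we claim that $I(\delta)=I$ holds if and only if, at the point $x=x_I(\delta)$,
$$
\lambda_i(x)\ge\theta_I(x)\quad\forall i\in I,\qquad\lambda_j(x)<\theta_I(x)\quad\forall j\notin I, \tag{10}
$$
and that in this case $x(\delta)=x_I(\delta)$.

Near any point satisfying (10), the rows outside $I$ are not among the $d$ largest. There, problem (9) for $I$ coincides with problem (9) for all rows. Since local minimizers are global, such a point solves one problem if and only if it solves the other.

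If $I(\delta)=I$, then $x(\delta)$ satisfies (10), so it equals $x_I(\delta)$. If $x_I(\delta)$ satisfies (10), then it equals $x(\delta)$, and (10) says that $I(\delta)=I$. This proves the claim.

The point $x_I(\delta)$ and its value in (9) depend only on the query and on $(Z_i|_A)_{i\in I}$, which gives property 2. Finally, $I^*=I$ holds exactly when each of the finitely many inequalities in (10) holds for all small $\delta$. Once $(Z_i|_A)_{i\in I}$ is fixed, the inequalities for $i\in I$ are decided, and the inequality for $j\notin I$ involves only $Z_j$. This is property 3. ∎

### E.3 Proof of Theorem 2

*Proof.* Run the algorithm against the oracle of Lemma 4. By truncating or padding, we may assume that it makes exactly $N$ queries for every $Z$. We may also assume that its output satisfies $\|\hat y\|\le1$. The probability that $\mathcal G$ holds and the algorithm succeeds is at least $\frac34\cdot\frac23$. Fix a random seed for which this probability, now over $Z$ alone, is at least $1/2$. By Lemma 3,
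$$
\mathbb E\Big(\sum_i\langle Z_i,\hat y\rangle\Big)^2\ge\frac{m\bar n}{32}. \tag{11}
$$

Let the transcript $\mathcal T$ record $I^*$ and $(Z_i|_A)_{i\in I^*}$ for each query. By property 2, it determines all queries, all answers, and $\hat y$.

**Step 1: the rows are independent given $\mathcal T$.** We use induction on the number of queries. Given the transcript so far, the next query is fixed and the rows are independent. Fix a candidate set $I$. Conditioning on $(Z_i|_A)_{i\in I}$ conditions each of these rows on a function of itself, which preserves independence. By property 3, conditioning further on $\{I^*=I\}$ restricts each other row separately, which preserves it again.

Let $\bar Z=\mathbb E[Z\mid\mathcal T]$, with rows $\bar Z_i$. For $i\ne j$, conditional independence gives $\mathbb E\langle\bar Z_i,\bar Z_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0$. It also makes conditional variances add. Hence
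$$
\begin{aligned}
\mathbb E\Big(\sum_i\langle Z_i,\hat y\rangle\Big)^2
&=\mathbb E\Big\langle\sum_i\bar Z_i,\hat y\Big\rangle^2+\sum_i\mathbb E\operatorname{Var}(\langle Z_i,\hat y\rangle\mid\mathcal T)\\
&\le\mathbb E\|\bar Z\|_F^2+\mathbb E\|Z\hat y\|^2 .
\end{aligned} \tag{12}
$$

**Step 2: counting measurements.** View $Z$ as a Gaussian vector with the Frobenius inner product. Regard $\bar Z$ and $\hat y$ as measurable functions of the transcript, extended arbitrarily to transcripts that do not occur. The algorithm's queries are extended in the same way.

For each sequence $\sigma=(I_1,\dots,I_N)$ of index sets with sizes in $[d,2d]$, define an adaptive scheme as follows. It simulates the algorithm as if $I_k$ were the index set of the $k$-th query, measuring $Z_i|_A$ for $i\in I_k$. It then evaluates $\bar Z$ and $\hat y$ on the simulated transcript, and measures $\langle Z,\bar Z\rangle$ and all $\langle Z_i,\hat y\rangle$. The number of measurements per scheme and the number of schemes are at most
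$$
Q=2d(d+1)N+m+1,\qquad M=\Big(\frac{em}{2d}\Big)^{2dN}=\Big(\frac{eq}2\Big)^{2dN}.
$$
Let $V$ be the span $V_\sigma$ for the sequence $\sigma$ that actually occurs. For this sequence, the simulated transcript is $\mathcal T$. Lemma 2 and $d\ge2$ give
$$
\mathbb E\|\Pi_VZ\|_F^2\le2Q+4\log M\le\Xi:=4m+8dN(d+\log q).
$$

The matrices $e_i\hat y^\top$ lie in $V$, are mutually orthogonal, and have norm at most $1$. So $\mathbb E\|Z\hat y\|^2\le\Xi$. Since $\bar Z\in V$,
$$
\mathbb E\|\bar Z\|_F^2=\mathbb E\langle Z,\bar Z\rangle=\mathbb E\langle\Pi_VZ,\bar Z\rangle\le\big(\Xi\;\mathbb E\|\bar Z\|_F^2\big)^{1/2},
$$
and therefore $\mathbb E\|\bar Z\|_F^2\le\Xi$.

**Step 3: conclusion.** By (11) and (12), $\Xi\ge m\bar n/64$. Since $\bar n\ge512$, this gives $8dN(d+\log q)\ge m\bar n/128$, that is,
$$
N\ge\frac{q\,\bar n}{1024\,(d+\log q)} .
$$
The theorem follows from $\frac12(\kappa/(64\varepsilon))^2\le q\le(\kappa/\varepsilon)^2$. ∎

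**Remark 2 (The exponent in Corollary 1).** On $\mathcal G$, the function $\phi$ is a maximum of at most $(eq)^d$ linear forms of norm at most $3/2$. Also $\|(y,t)\|_C\le\|y\|+(|t|+\phi(y)_+)/b$. Hence $\ell(C)=O(\sqrt n+\kappa\sqrt{d\log q})$. For large $n/d$, take $\varepsilon=1/16$ and $\kappa=\frac1{16}\sqrt{n/d}$. These bodies have $R^2\ell(C)^2=O(n\log(n/d))$ and require $\Omega((n/d)^2/\log(n/d))$ calls. So the factor $(n/d)^2$ in Corollary 1 is also necessary in general, up to logarithms.

## F The deterministic lower bound

**Proof idea.** We answer every query as if $C$ were the unit ball. We then construct a second body that is consistent with all the answers but contains a much better point.

*Proof of Theorem 3.* Take $r=1/5$, $R=3$, $H=6$ and $f(x)=-\langle e,x\rangle$ for a unit vector $e$. Run the algorithm on $B(0,1)$, and suppose that it makes $N\le n/2-d-2$ queries $(A_j,g_j)$. Its output $\hat x$ lies in $B(0,1)$, so $f(\hat x)\ge-1$.

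Let $S$ be the linear span of $e$ and all returned points. Let $V_j$ be the linear span of $A_j$, and put $Y_j=(V_j+S)^\perp$. Then
$$
\dim Y_j\ge n-(d+1)-(N+1)\ge n/2 .
$$
By (F3) and a union bound, for large $n$ there is a unit vector $z$ with $\|\Pi_{Y_j}z\|\ge1/2$ for all $j$. After a change of sign, $\langle e,z\rangle\ge0$. Put $\eta_j=\operatorname{unit}(\Pi_{Y_j}z)$ and
$$
C=\{x\in B(0,3):\|\Pi_{V_j}x\|-4\langle\eta_j,x\rangle\le1\ \text{ for all }j\}.
$$
This set is compact and convex, and it contains $B(0,1/5)$.

Since $\eta_j\perp V_j$, we have $C\cap A_j\subset B(0,1)\cap A_j$. Since every $\eta_j$ is orthogonal to $S$, all returned points lie in $C$. Every answer given for the ball is therefore valid for $C$, so there is a valid oracle for $C$ on which the algorithm again outputs $\hat x$.

The point $x=2e+z$ has $\|x\|\le3$ and $\|\Pi_{V_j}x\|-4\langle\eta_j,x\rangle\le3-2=1$ for all $j$. Thus $x\in C$ and $f^*\le-2$. Hence $f(\hat x)-f^*\ge1>\varepsilon H$, and the algorithm fails on $C$. ∎
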